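# Dictionary-Restricted Greedy Descent: Exact Worst-Case Bounds and Optimal Rates for Every Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berasategui, Berná and Falcó studied greedy minimization of an energy over a norming radial dictionary. For energies with $p$-Hölder derivative and ellipticity of order $s$, they obtained the rate $m^{-p/(s-1-p)}$ if $s>p+1$ and exponential decay if $s=p+1$. We determine the worst-case behavior of the same algorithm. We show that a greedy step does at least as well as a proximal step whose penalty is governed by the product of the norming constant and the covering radius of the dictionary. This gives a scalar recursion for the error, without convexity. In Hilbert spaces the recursion is attained at every iteration, for all exponents allowed by the original hypotheses. The resulting order $m^{-sp/(s-1-p)}$ is optimal for each proper norming dictionary in each admissible Banach space, and a dictionary that is not norming admits no rate. For energies with a quasi-symmetric Bregman distance, we replace the condition $s=p+1$ by a necessary and sufficient condition for uniform exponential convergence.

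## 1. Introduction

Many descent methods may only move along directions from a prescribed set. When that set is a weakly closed balanced cone $\mathcal D$ in a Banach space $\mathcal X$, the most direct way to minimize an energy $\mathcal E$ is

$$u_{m+1}=u_m+z_m,\qquad z_m\in\arg\min_{z\in\mathcal D}\mathcal E(u_m+z).\tag{1.1}$$

This scheme includes matching pursuit, block coordinate descent with maximal improvement, and the progressive Proper Generalized Decomposition [2]. Let $u^*$ be the minimizer of $\mathcal E$, and write $\lambda_m=\mathcal E(u_m)-\mathcal E(u^*)$.

The main theorem of Berasategui, Berná and Falcó [1, Theorem 3.8] assumes that $\mathcal E'$ is $p$-Hölder on bounded sets, that $\mathcal E$ is elliptic of order $s$, and that the unit vectors of $\mathcal D$ form a norming set with constant $C$. It gives $\lambda_m=O(m^{-p/(s-1-p)})$ for $s>p+1$, and exponential decay for $s=p+1$.

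Its proof tests (1.1) with a direction correlated with the gradient. Such an argument cannot detect the benefit of minimizing over the whole dictionary: it gives an algebraic rate even for $\mathcal D=\mathcal X$, where one step suffices. We expand the energy around a target point instead of the current iterate, and obtain estimates that are attained.

### 1.1 Literature Review

Temlyakov [3] used the parameter $1/C$ to obtain rates for greedy approximation and convex optimization. The exponent $sp/(s-1-p)$ is known as an upper bound for related methods: see Nguyen and Petrova [4] for Chebyshev greedy algorithms and Park [5] for additive Schwarz methods. The usual gradient argument also yields it for (1.1), so we do not claim this upper exponent alone as new.

For an $L$-smooth, $\alpha$-strongly convex energy on a Hilbert space, Locatello, Khanna, Tschannen and Jaggi [6] obtain the contraction factor $1-\alpha/(LC^2)$. De Klerk, Glineur and Taylor [7] found the exact factor for line search along an inexact gradient. Both factors are at least $((L-\alpha)/(L+\alpha))^2$, however rich the dictionary is.

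Several of our tools come from earlier work. Gradient inequalities are a standard substitute for ellipticity [8, 9], and Bolte, Nguyen, Peypouquet and Suter [8] majorize descent methods by a one-dimensional proximal sequence. Writing a vector as the mean of random atoms is Maurey's device [10]. Borodin and Kopecká [11] proved the dichotomy between exponential and arbitrarily slow greedy approximation in Hilbert spaces. Lee and Park [12] derived asymptotic linear convergence of Schwarz methods for the nonlinear Laplacian from splittings that are stable in the Bregman distance.

### 1.2 Improvements over Previous Frameworks

Let $d=\sup_{\|e\|=1}\operatorname{dist}(e,\mathcal D)\in[0,1]$ be the covering radius of the dictionary.

**(1) A sharper bound under weaker hypotheses.** Theorem 3.3 multiplies the exponent of [1] by $s$ and removes convexity. It also replaces the constant $C$ of the gradient-based estimates by $dC$, up to a factor 4 outside Hilbert spaces. This quantity can be arbitrarily small, whereas $C\ge1$. In the smooth, strongly convex Hilbert case the theorem reads

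$$\lambda_m\le\left(\frac{L(C^2-1)}{\alpha+L(C^2-1)}\right)^m\lambda_0.\tag{1.2}$$

**(2) The exact worst case.** In Hilbert spaces, for all $0<p\le1$, $s\ge2$ and $C>1$, our recursion can hold with equality at every iteration (Theorem 4.1). Exactness refers to the constants of the weaker hypotheses in Section 2. In (1.2) these are the usual constants $L$ and $\alpha$.

**(3) Optimality for each dictionary.** Let $s>p+1$. If $\mathcal D\ne\mathcal X$ is norming, its worst-case order is exactly $m^{-sp/(s-1-p)}$ (Theorem 4.3). If it is not norming, convergence can be arbitrarily slow (Theorem 4.4). In Hilbert spaces with $p=1$, we determine the asymptotic worst-case iteration count of each norming dictionary within a factor 4.

**(4) A criterion for exponential convergence.** For energies with a quasi-symmetric Bregman distance, convergence is uniformly exponential exactly when the dictionary is uniformly norming for the sublevel sets (Theorem 5.1). This can happen when $s>p+1$.

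## 2. Nonlinear Problems over Weakly-Closed Balanced Cones

**Setting.** Let $\mathcal X$ be a real reflexive Banach space. A *radial dictionary* is a weakly closed set $\mathcal D$ that contains a nonzero vector and satisfies $\mathbb R\mathcal D=\mathcal D$. Put $\mathcal K=\mathcal D\cap S_{\mathcal X}$, and let $C\in[1,\infty]$ be the least constant such that

$$\|\phi\|_*\le C\sup_{w\in\mathcal K}|\langle\phi,w\rangle|\qquad(\phi\in\mathcal X^*).$$

We call $\mathcal D$ *norming* if $C<\infty$. Note that $d=0$ if and only if $\mathcal D=\mathcal X$. Balls $B(u,t)$ are closed. For $0<p\le1$ and $s>1$ we write

$$q=p+1,\qquad q'=\frac qp,\qquad s'=\frac s{s-1},\qquad \gamma=\frac{sp}{s-q}\quad(\text{if }s>q).$$

When $s>q$, we have $q'/s'=1+1/\gamma$.

Throughout, $\mathcal E$ is continuously Fréchet differentiable and has a unique minimizer $u^*$. Set

$$\lambda(u)=\mathcal E(u)-\mathcal E(u^*),\qquad \mathcal B(v,u)=\mathcal E(v)-\mathcal E(u)-\langle\mathcal E'(u),v-u\rangle.$$

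A *greedy sequence* is any sequence satisfying (1.1). We allow any starting point, since a translation gives the normalization $u_0=0$ of [1]. As $0\in\mathcal D$, the errors $\lambda_m$ are nonincreasing. Minimality on the line $u_m+\mathbb Rz_m$ gives $\langle\mathcal E'(u_{m+1}),z_m\rangle=0$. Hence

$$\delta_m:=\lambda_m-\lambda_{m+1}=\mathcal B(u_m,u_{m+1}).\tag{2.1}$$

The assumptions of [1] are the following.

- **(A)** $\mathcal E'$ is $p$-Hölder on bounded sets.
- **(B)** $\langle\mathcal E'(u)-\mathcal E'(v),u-v\rangle\ge\alpha\|u-v\|^s$ for all $u,v$, with $\alpha>0$.

Under (B), the minimizer and greedy sequences exist, and $\mathcal B(v,u)\ge\frac\alpha s\|v-u\|^s$ [1, Lemmas 2.2 and 2.3].

Our upper bounds need less. All random vectors below take finitely many values, and $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

- **(A−)** on a convex set $U$: every random vector $Z$ in $U$ satisfies
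$$\mathbb E\,\mathcal E(Z)\le\mathcal E(\mathbb EZ)+\tfrac Lq(\operatorname{Var}Z)^{q/2}.$$
- **(B−)** up to the level $\lambda_0$: for some $\mu>0$,
$$\|\mathcal E'(u)\|_*\ge s\mu\,\lambda(u)^{1/s'}\qquad\text{whenever }\lambda(u)\le\lambda_0.$$

**Lemma 2.1.**

(a) If $\mathcal E'$ is $p$-Hölder with constant $L$ on a convex set $U$, then (A−) holds on $U$ with the same $L$.

(b) Assumption (B) implies (B−) at all levels, with $s\mu=\alpha^{1/s}(s')^{1/s'}$. For $s=2$ this means $\alpha=2\mu^2$.

(c) Assumption (B) forces $s\ge2$. In particular, under (B) the critical case $s=q$ means $p=1$ and $s=2$.

*Proof.* (a) Integration along segments gives $\mathcal B(Z,\mathbb EZ)\le\frac Lq\|Z-\mathbb EZ\|^q$. Take expectations and use $q\le2$.

(b) With $t=\|u-u^*\|$, the lower bound for $\mathcal B(u^*,u)$ and Young's inequality give

$$\lambda(u)\le t\|\mathcal E'(u)\|_*-\tfrac\alpha st^s\le\tfrac1{s'}\alpha^{-1/(s-1)}\|\mathcal E'(u)\|_*^{s'}.$$

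(c) Apply (B) to consecutive points $jh/n$, $0\le j\le n$, and add. This gives $\langle\mathcal E'(h)-\mathcal E'(0),h\rangle\ge\alpha n^{2-s}\|h\|^s$ for every $n$. ∎

The next lemma is a standard consequence of Ekeland's principle [13]; compare [14].

**Lemma 2.2.** Assume (B−), and put $R(u)=\lambda(u)^{1/s}/\mu$. If $\lambda(u)\le\lambda_0$, then $\|u-u^*\|\le R(u)$ and

$$\inf_{v\in B(u,t)}R(v)\le R(u)-t\qquad(0\le t\le R(u)).$$

*Proof.* Fix $t>0$ and $0<\theta<1$. Ekeland's principle on $B(u,t)$ gives a point $v$ in this ball such that

$$R(v)+\theta\|v-u\|\le R(u),\qquad R(w)\ge R(v)-\theta\|w-v\|\quad(w\in B(u,t)).$$

If $\|v-u\|<t$ and $v\ne u^*$, then $\|R'(v)\|_*\le\theta$. This is impossible, since (B−) says that $\|R'(v)\|_*\ge1$. Thus either $v=u^*$ or $R(v)\le R(u)-\theta t$. Letting $\theta\to1$ proves the second assertion.

For $t>R(u)/\theta$, only $v=u^*$ is possible. Then $\theta\|u-u^*\|\le R(u)$, which gives the first assertion. ∎

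## 3. Descent Bounds and Convergence Rates

In this section $\mathcal D$ is norming. Define

$$T=\begin{cases}dC&\text{if }\mathcal X\text{ is a Hilbert space},\\4dC&\text{otherwise},\end{cases}\qquad M=LT^q.$$

In a Hilbert space, $\operatorname{dist}(e,\mathcal D)^2=1-\sup_{w\in\mathcal K}\langle e,w\rangle^2$ for unit vectors $e$. In that case, therefore,

$$d^2=1-C^{-2},\qquad T^2=C^2-1.\tag{3.1}$$

**Lemma 3.1.** For every $h\in\mathcal X$ there are random vectors $Z_n$ in $\mathcal D$ such that

$$\|Z_n\|\le3C\|h\|,\qquad \mathbb EZ_n\to h,\qquad \limsup_n\operatorname{Var}Z_n\le T^2\|h\|^2.$$

*Proof.* We may assume $\|h\|=1$ and $d>0$. By the Hahn–Banach theorem, $h\in\overline{\operatorname{conv}}(C\mathcal K)$. So there are $Z_n$ in $\mathcal D$ with $\|Z_n\|=C$ and $\mathbb EZ_n\to h$.

In a Hilbert space, $\operatorname{Var}Z_n=C^2-\|\mathbb EZ_n\|^2\to T^2$. In general, $\limsup\operatorname{Var}Z_n\le(C+1)^2$, which suffices if $d\ge1/2$.

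Now let $d<1/2$. It is enough to prove that $h\in\overline{\operatorname{conv}}(\mathcal D\cap B(h,4d))$. Fix $d'$ with $d(1+2d)<d'<2d$. Given a unit functional $\phi$, choose a unit vector $y$ with $2d\langle\phi,y\rangle>d'$. Since $\|h+2dy\|\le1+2d$, some $z\in\mathcal D$ satisfies $\|z-h-2dy\|\le d'$. Then $\|z-h\|\le4d$ and $\langle\phi,z-h\rangle>0$. Hence no functional separates $h$ from $\mathcal D\cap B(h,4d)$. ∎

**Proposition 3.2 (Comparison with a proximal step).** Let $u,v\in\mathcal X$, and assume (A−) on $B(u,3C\|v-u\|)$. Then

$$\inf_{z\in\mathcal D}\mathcal E(u+z)\le\mathcal E(v)+\frac Mq\|v-u\|^q.$$

*Proof.* Apply Lemma 3.1 to $h=v-u$. The infimum is at most

$$\mathbb E\,\mathcal E(u+Z_n)\le\mathcal E(u+\mathbb EZ_n)+\tfrac Lq(\operatorname{Var}Z_n)^{q/2}.$$

Let $n\to\infty$. ∎

We now state the main estimate. Define

$$\Psi(a)=\min_{t\ge0}\Big\{(a^{1/s}-\mu t)_+^s+\frac Mqt^q\Big\}\qquad(a\ge0).\tag{3.2}$$

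It suffices to minimize over $0\le t\le a^{1/s}/\mu$. The function $\Psi$ is continuous and nondecreasing, and $\Psi(a)<a$ for $a>0$. Its iterates $\Psi^m(a)$ therefore tend to zero.

**Theorem 3.3.** Let $\mathcal D$ be a norming radial dictionary and $(u_m)$ a greedy sequence. Put $R_0=\lambda_0^{1/s}/\mu$. Assume (B−) up to the level $\lambda_0$, and (A−) on $B(u^*,4CR_0)$. These hypotheses hold, in particular, under (A) and (B). Then

$$\lambda_m\le\Psi^m(\lambda_0),\qquad \|u_m-u^*\|\le\lambda_m^{1/s}/\mu\qquad(m\ge0).\tag{3.3}$$

If $M=0$, then $u_1=u^*$. If $M>0$, the following hold.

(i) For $s>p+1$,

$$\limsup_{m\to\infty}m^\gamma\lambda_m\le\Gamma:=\left(\frac{\gamma q'M^{1/p}}{(s\mu)^{q'}}\right)^\gamma,\qquad \gamma=\frac{sp}{s-1-p}.$$

(ii) For $s=p+1$,

$$\lambda_m\le\rho^m\lambda_0,\qquad \rho=\Big(1+(q\mu^q/M)^{1/p}\Big)^{-p}.$$

Under (B) with $s=q=2$, this factor is $M/(\alpha+M)$. In a Hilbert space this gives (1.2).

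*Proof.* The distance bound is Lemma 2.2. In particular, $\|u_m-u^*\|\le R_0$.

Let $0\le t\le R(u_m)$. Then $B(u_m,3Ct)\subset B(u^*,4CR_0)$, so Proposition 3.2 applies to each $v\in B(u_m,t)$. Together with Lemma 2.2, it gives

$$\lambda_{m+1}\le\inf_{v\in B(u_m,t)}\lambda(v)+\frac Mqt^q\le(\lambda_m^{1/s}-\mu t)^s+\frac Mqt^q.$$

Thus $\lambda_{m+1}\le\Psi(\lambda_m)$, and (3.3) follows by monotonicity. If $M=0$, then $\Psi=0$.

(i) Put $\sigma=s\mu a^{1/s'}$, and take $t=(\sigma/M)^{1/p}$ in (3.2). The ratio $t/a^{1/s}$ is a constant multiple of $a^{1/\gamma}$. Hence, as $a\to0$,

$$\Psi(a)\le a-(1+o(1))\sigma t+\frac{\sigma t}q=a-(b_0+o(1))a^{1+1/\gamma},\qquad b_0=\frac{(s\mu)^{q'}}{q'M^{1/p}}.$$

Unless the sequence reaches $u^*$, it follows that $\lambda_{m+1}^{-1/\gamma}-\lambda_m^{-1/\gamma}\ge b_0/\gamma-o(1)$. Summation proves the claim, because $\Gamma=(\gamma/b_0)^\gamma$.

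(ii) Use the identity

$$\min_{0\le t\le R}\{k_1(R-t)^q+k_2t^q\}=(k_1^{-1/p}+k_2^{-1/p})^{-p}R^q$$

with $k_1=\mu^q$ and $k_2=M/q$. It gives $\Psi(a)=\rho a$. ∎

## 4. Optimality of the Bounds

All the functionals in this section satisfy (A) and (B). The lower bounds therefore apply within the framework of [1].

### 4.1 Equality at every iteration

**Theorem 4.1.** Let $0<p\le1$, $s\ge2$, $L,\mu>0$ and $1<C<\infty$. If $s>q$, let $\lambda_0>0$ be sufficiently small. If $s=q=2$, let $\lambda_0>0$ be arbitrary and assume $\alpha:=2\mu^2\le L$.

On a separable Hilbert space there are a radial dictionary with norming constant $C$ and a functional satisfying (A), (B) and the hypotheses of Theorem 3.3 with these constants, for which a greedy sequence starting at $0$ satisfies

$$\lambda_m=\Psi^m(\lambda_0),\qquad \|u_m-u^*\|=\lambda_m^{1/s}/\mu\qquad\text{for all }m\ge0.$$

If $s=q=2$, its derivative is globally $L$-Lipschitz and (B) holds with constant $\alpha$.

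*Proof.* *The dictionary.* Let $\mathcal X=\mathbb R\oplus_2\ell^2$, let $(e_k)_{k\ge0}$ be the canonical basis of $\ell^2$, and put $T=\sqrt{C^2-1}$. Set

$$\mathcal D=\{(x,y):|x|\ge T\|y\|\}\ \cup\ \bigcup_{k\ge0}\mathbb R(0,e_k).$$

The first set is weakly closed because the norm is weakly lower semicontinuous. The second is defined by the weakly closed conditions $x=0$ and $y_jy_k=0$ for $j\ne k$.

Write a unit vector as $(\pm\cos\vartheta,b\sin\vartheta)$, with $\|b\|=1$ and $0\le\vartheta\le\pi/2$. Replacing $\vartheta$ by $\min\{\vartheta,\arcsin(1/C)\}$ gives an element of $\mathcal K$ whose inner product with the original vector is at least $1/C$. For a unit vector $(0,b)$ with $\|b\|_\infty\le1/C$, no element of $\mathcal K$ does better. So the norming constant is $C$.

*The functional.* Put $a_m=\Psi^m(\lambda_0)$, $R_m=a_m^{1/s}/\mu$ and $c_m=(R_m^2-R_{m+1}^2)^{1/2}$. By (3.2),

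$$\left(\frac{R_{m+1}}{R_m}\right)^s=\min_{0\le\theta\le1}\Big\{(1-\theta)^s+\frac M{q\mu^s}R_m^{q-s}\theta^q\Big\}.$$

Since $R_m$ decreases and $s\ge q$, this ratio is nondecreasing in $m$. Hence $(c_m)$ is nonincreasing. Also, $\sum_{k\ge m}c_k^2=R_m^2$. Let $y^*=\sum_kc_ke_k$, and define

$$\mathcal E(x,y)=\frac Lq|x|^q+\mu^s\|y-y^*\|^s+(|x|-1)_+^s.$$

We omit the last term if $s=q=2$. In that case all the assertions about the functional are immediate, so let $s>q$.

Assumption (A) is clear. The part of $\mathcal E$ depending on $x$ has second derivative at least $c|x|^{s-2}$ almost everywhere, for some $c>0$. It is thus the sum of a convex function and a positive multiple of $|x|^s$. The $s$-th power of a Hilbert norm satisfies (B) for $s\ge2$, so $\mathcal E$ does too.

Put $\varrho=4CR_0$. For small $\lambda_0$, the last term of $\mathcal E$ vanishes on $B(u^*,\varrho)$ and on $\{\lambda\le\lambda_0\}$.

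*Verification of (A−).* Let $Z=(\xi,\eta)$ take values in $B(u^*,\varrho)$. Put $V_1=\operatorname{Var}\xi$, $V_2=\operatorname{Var}\eta$ and $V=V_1+V_2\le\varrho^2$. We have

$$\mathbb E|\xi|^q\le(|\mathbb E\xi|^2+V_1)^{q/2}\le|\mathbb E\xi|^q+V_1^{q/2}.$$

Bounding the Hessian of the second term of $\mathcal E$, we obtain

$$\mathbb E\,\mathcal E(Z)-\mathcal E(\mathbb EZ)\le\tfrac LqV_1^{q/2}+\tfrac12s(s-1)\mu^s\varrho^{s-2}V_2.$$

By concavity, $\frac Lq(V^{q/2}-V_1^{q/2})\ge\frac L2\varrho^{q-2}V_2$. So (A−) holds as soon as $s(s-1)\mu^s\varrho^{s-q}\le L$, which is true for small $\lambda_0$.

*Verification of (B−).* Write $F=\frac Lq|x|^q$ and $G=\mu^s\|y-y^*\|^s$, and suppose $F+G\le\lambda_0$. Then

$$\|\mathcal E'(x,y)\|^2=L^2|x|^{2p}+(s\mu)^2G^{2/s'},\qquad (F+G)^{2/s'}\le G^{2/s'}+\tfrac2{s'}\lambda_0^{1-2/s}F.\tag{4.1}$$

It therefore suffices that $\frac2qs(s-1)\mu^sR_0^{s-2}|x|^{2-q}\le L$. This holds for small $\lambda_0$, because $|x|\le(q\lambda_0/L)^{1/q}$ and either $s>2$ or $q<2$.

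*The greedy sequence.* In both cases, let $u_m=(0,\sum_{k<m}c_ke_k)$. Then $\|u_m-u^*\|=R_m$ and $\mathcal E(u_m)=a_m$.

If $z=(x,y)$ satisfies $|x|\ge T\|y\|$, put $t=\|y\|$. Then

$$\mathcal E(u_m+z)\ge\tfrac Mqt^q+\mu^s(R_m-t)_+^s\ge a_{m+1}.$$

Among the coordinate lines, the best step removes the largest remaining coefficient, which is $c_m$. It leads to $u_{m+1}$, whose energy is $a_{m+1}$. Hence $(u_m)$ is greedy. ∎

### 4.2 Lower bounds for a prescribed dictionary

For a given dictionary we cannot choose the trajectory. Instead, we confine every trajectory to a narrow valley whose direction is missing from the dictionary. The next lemma bounds the speed along that valley.

**Lemma 4.2.** Let $s>q$ and $A_1,A_2,\varepsilon>0$. Suppose that $\lambda_m=|y_m|^s+x_m$ is nonincreasing, with $x_m\ge0$ and $x_0=0$. Put $\delta_m=\lambda_m-\lambda_{m+1}$, and assume

$$x_m\le A_1\delta_m,\qquad |y_{m+1}-y_m|^q\le A_2\delta_m\qquad(m\ge0).$$

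If $\lambda_0>0$ is small enough in terms of $A_1,A_2,p,s,\varepsilon$, then

$$\liminf_m m^\gamma\lambda_m\ge\left(\frac\gamma{(1+\varepsilon)b}\right)^\gamma,\qquad b=s^{q'}A_2^{1/p}.$$

*Proof.* Put $\beta=1+1/\gamma$ and $b'=(1+\varepsilon)b$. Convexity and Young's inequality give

$$|y_m|^s-|y_{m+1}|^s\le s\lambda_m^{1/s'}(A_2\delta_m)^{1/q}\le\frac{\delta_m}q+\frac b{q'}\lambda_m^\beta.$$

Hence $q'(x_m-x_{m+1})\ge\delta_m-b\lambda_m^\beta$. For $\Lambda_m=\lambda_m-(1+\varepsilon)q'x_m$, this gives

$$\Lambda_m-\Lambda_{m+1}\le b'\lambda_m^\beta-\varepsilon\delta_m.$$

If $\Lambda_m>0$ and $\lambda_0$ is small, then

$$\lambda_m^\beta-\Lambda_m^\beta\le\beta\lambda_0^{1/\gamma}(1+\varepsilon)q'A_1\delta_m\le\varepsilon\delta_m/b'.$$

Consequently $\Lambda_{m+1}\ge\Lambda_m(1-b'\Lambda_m^{1/\gamma})>0$. As $\Lambda_0=\lambda_0$, this holds for every $m$ by induction.

We may assume $\lambda_m\to0$. Then $\Lambda_{m+1}^{-1/\gamma}-\Lambda_m^{-1/\gamma}\le b'/\gamma+o(1)$. Sum these inequalities and use $\lambda_m\ge\Lambda_m$. ∎

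**Theorem 4.3.** Let $\mathcal D\ne\mathcal X$ be any norming radial dictionary.

(a) Suppose that $s>q$ and that some functional on $\mathcal X$ satisfies (A) and (B). Then there is such a functional, with constants independent of $\mathcal D$, for which every greedy sequence starting at $0$ satisfies

$$\lambda_1\ge\min_{t\ge0}\{(\lambda_0^{1/s}-t)_+^s+(c_1dC\,t)^q\},\qquad \liminf_m m^\gamma\lambda_m\ge c_2\,d^{\,qs/(s-q)}.$$

Here $c_1>0$ depends only on $\mathcal X,p,s$, and $c_2>0$ depends also on an upper bound for $C$.

(b) Let $\mathcal X$ be a Hilbert space, $p=1$, $s>2$ and $L,\mu,\varepsilon>0$. There is a functional satisfying (A), (B) and the hypotheses of Theorem 3.3 with these constants, for which every greedy sequence starting at $0$ satisfies

$$\liminf_m m^\gamma\lambda_m\ge(4+\varepsilon)^{-\gamma}\,\Gamma.$$

(c) Let $\mathcal X$ be a Hilbert space and $0<\alpha\le L$. Over the functionals with $L$-Lipschitz derivative that satisfy (B) with $s=2$ and constant $\alpha$, the supremum of $\lambda_1/\lambda_0$ equals the factor in (1.2).

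The power of $d$ in (a) is the same as in $\Gamma$.

*Proof.* (a) *An equivalent norm.* Let $\mathcal E_0$ satisfy (A) and (B), and put $G(u)=\mathcal E_0(u)+\mathcal E_0(-u)-2\mathcal E_0(0)$. The function $G$ is even and satisfies (A) and (B). So $\{G\le1\}$ is the unit ball of an equivalent norm $|\cdot|$.

On the unit sphere of this norm, $\langle G'(u),u\rangle\ge1$. By the implicit function theorem, the norm has derivative $G'(u)/\langle G'(u),u\rangle$ there, and this derivative is $p$-Hölder. By homogeneity, $|\cdot|^q$ and $|\cdot|^s$ satisfy (A).

If $|u|=|v|=1$, then $G(\frac{u+v}2)\le1-c|u-v|^s$. Since $G$ is Lipschitz on bounded sets, it follows that $1-|\frac{u+v}2|\ge c'|u-v|^s$. By Xu's theorem [15], the $s$-th power of a smooth norm whose modulus of convexity has power type $s$ satisfies (B). Thus $|\cdot|^s$ satisfies (B).

*A missing direction.* Let $d_1$ and $C_1$ be the covering radius and the norming constant for $|\cdot|$, and put $\eta=d_1C_1/6$. By equivalence of norms, $\eta\ge c_1dC$. We claim that there are $e\in\mathcal X$ and $\ell\in\mathcal X^*$, with $|e|=|\ell|_*=\ell(e)=1$, such that $Pu=u-\ell(u)e$ satisfies

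$$|Pz|\ge\eta|\ell(z)|\qquad(z\in\mathcal D).\tag{4.2}$$

If $C_1\le3$, take a unit vector $e$ at distance at least $d_1/2$ from $\mathcal D$, and a norming functional $\ell$ for $e$. Then $|Pz|\ge\frac{d_1}2|\ell(z)|$.

If $C_1>3$, take a unit functional $\ell$ with $|\ell(z)|\le2|z|/C_1$ on $\mathcal D$, and a unit vector $e$ with $\ell(e)=1$. Then $|Pz|\ge(C_1/2-1)|\ell(z)|$. In both cases (4.2) follows.

*The functional.* Define

$$\mathcal E(u)=|Pu|^q+|u|^s,$$

and start at $u_0=y_0e$ with $0<y_0\le1$ small. A translation then moves the starting point to $0$. Since $|Pu|\le2|u|$, assumptions (A) and (B) hold with constants independent of $\mathcal D$.

For $z\in\mathcal D$ and $t=|\ell(z)|$, (4.2) gives $\mathcal E(u_0+z)\ge(\eta t)^q+(y_0-t)_+^s$. This is the first assertion.

For the second, put $y_m=\ell(u_m)$ and $x_m=\lambda_m-|y_m|^s$. Then $x_0=0$ and $x_m\ge|Pu_m|^q$. For $0\le t\le1$, the point $v=(1-t)u_m+ty_me$ satisfies $\mathcal E(v)\le\lambda_m-tx_m$ by convexity. Also $v-u_m=-tPu_m$ and $|u_m|\le1$. Proposition 3.2 therefore gives

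$$\delta_m\ge tx_m-M't^q|Pu_m|^q\ge(t-M't^q)x_m,$$

where $M'$ depends only on $\mathcal X,p,s$ and a bound for $C$. A small fixed $t$ yields

$$x_m\le A_1\delta_m.\tag{4.3}$$

Let $a=|Pu_m|$ and $\tilde a=|Pu_{m+1}|$. In (2.1) we may discard the nonnegative Bregman distance of $|\cdot|^s$. This gives

$$\delta_m\ge a^q+p\tilde a^q-qa\tilde a^p.$$

So either $\tilde a\le2qa/p$ or $\tilde a^q\le2\delta_m/p$. Since $a^q\le A_1\delta_m$, in both cases $(a+\tilde a)^q\le A'\delta_m$, where $A'$ depends only on $A_1$ and $p$. By (4.2),

$$|y_{m+1}-y_m|^q\le A'\eta^{-q}\delta_m.$$

Apply Lemma 4.2, and note that $q\gamma/p=qs/(s-q)$.

(b) Fix $0<T'<T$ and $0<L'<L$. By (3.1), there is a unit vector $e$ with $\langle e,w\rangle^2\le(1+T'^2)^{-1}$ for all $w\in\mathcal K$. If $P$ is the orthogonal projection onto $e^\perp$, then $\|Pz\|\ge T'|\langle z,e\rangle|$ on $\mathcal D$. Take

$$\mathcal E(u)=\tfrac{L'}2\|Pu\|^2+\mu^s\|u\|^s,$$

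and start at a small nonzero multiple of $e$, translating as before.

For small $\lambda_0$, the derivative is $L$-Lipschitz on $B(u^*,4CR_0)$. The gradients of the two summands have nonnegative inner product, so the computation (4.1) also proves (B−) here.

With $y_m=\mu\langle u_m,e\rangle$, the proof of (4.3) is unchanged. Moreover, (2.1) gives

$$\delta_m\ge\tfrac{L'}2\|Pz_m\|^2\ge\frac{L'T'^2}{2\mu^2}|y_{m+1}-y_m|^2.$$

Thus Lemma 4.2 applies with $b=2(s\mu)^2/(L'T'^2)$. This number tends to $4b_0$ as $L'\to L$ and $T'\to T$, which proves (b).

(c) The upper bound is (1.2). With $e$ and $P$ as in (b), take $\mathcal E(u)=\frac L2\|Pu\|^2+\frac\alpha2(\langle u,e\rangle-1)^2$ and $u_0=0$. Then

$$\lambda_1\ge\min_t\Big\{\tfrac{LT'^2}2t^2+\tfrac\alpha2(t-1)^2\Big\}=\frac{LT'^2}{\alpha+LT'^2}\,\lambda_0.$$

Let $T'\to T$. ∎

The remaining case is the counterpart, for general energies, of the slow alternative in [11].

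**Theorem 4.4.** Assume (A) and (B), and suppose that $\mathcal D$ is not norming. Let $\varepsilon_m>0$ tend to zero. For a residual set of starting points, every greedy sequence satisfies $\limsup_m\lambda_m/\varepsilon_m=\infty$.

*Proof.* For $j\in\mathbb N$, consider the closed, convex, symmetric set

$$F_j=\{h:\operatorname{dist}(h,\,jm\operatorname{conv}\mathcal K)\le j\varepsilon_m^{1/s}\ \text{ for all }m\ge1\}.$$

If $F_j$ had an interior point, it would contain a ball $B(0,\varrho)$ with $\varrho>0$. Then

$$\varrho\|\phi\|_*\le jm\sup_{w\in\mathcal K}|\langle\phi,w\rangle|+j\varepsilon_m^{1/s}\|\phi\|_*\qquad(\phi\in\mathcal X^*).$$

Taking $m$ large would show that $\mathcal D$ is norming. So $\bigcup_jF_j$ is meager.

By Lemma 2.2, the increments of a greedy sequence are bounded and $\|u_m-u^*\|\le\lambda_m^{1/s}/\mu$. Thus $\lambda_m=O(\varepsilon_m)$ implies $u^*-u_0\in\bigcup_jF_j$. ∎

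## 5. Exponential Convergence beyond the Critical Case

By Theorem 4.3, no condition on a proper dictionary alone can give exponential convergence when $s>p+1$. A criterion must relate the dictionary to the energy. We give one under the following assumption.

- **(S)** $\mathcal E$ is strictly convex and coercive, and on each bounded set $\mathcal B(u,v)\le K\mathcal B(v,u)$ for some $K\ge1$.

This is closely related to the engulfing property of convex functions, and the preliminary estimates below are of a type familiar in that theory [16]. Write $S_a=\{h:\lambda(u^*+h)\le a\}$.

**Theorem 5.1.** Assume (S), let $\mathcal D$ be a radial dictionary, and fix $a_0>0$. The following are equivalent.

(a) There is $N$ such that, for all $\phi\in\mathcal X^*$ and $0<a\le a_0$,

$$\sup_{h\in S_a}|\langle\phi,h\rangle|\le N\sup_{z\in\mathcal D\cap S_a}|\langle\phi,z\rangle|.$$

(b) There is $\rho\in(0,1)$ such that every greedy sequence with $\lambda_0\le a_0$ satisfies $\lambda_{m+1}\le\rho\lambda_m$ for all $m$.

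(c) There are $A$ and $\rho\in(0,1)$ such that each $u_0$ with $\lambda_0\le a_0$ starts some greedy sequence with $\lambda_m\le A\rho^m\lambda_0$ for all $m$.

*Proof.* Normalize $u^*=0$ and $\mathcal E(0)=0$. Choose $R$ with $S_{a_0}\subset B(0,R)$, and let $K$ be the constant of (S) on $B(0,2R)$.

*Scaling.* For $u$ and $u+z$ in $B(0,2R)$, put $k(t)=\mathcal B(u+tz,u)$. Since $\mathcal B(u,u+tz)=tk'(t)-k(t)$, assumption (S) gives $(1+1/K)k\le tk'\le(1+K)k$. Therefore

$$t^{1+K}k(1)\le k(t)\le t^{1+1/K}k(1)\qquad(0\le t\le1).\tag{5.1}$$

Each nonzero $h\in S_a$ has the form $tz$ with $\mathcal E(z)=a$ and $0<t\le1$. Taking $u=0$ in (5.1), we obtain

$$S_{\varepsilon a}\subset\varepsilon^{1/(1+K)}S_a\qquad(0<\varepsilon\le1,\ 0<a\le a_0).\tag{5.2}$$

*Reflection.* Let $\|h\|\le R$, $g(t)=\mathcal E(th)$ and $\tau=1/(2K)$. Convexity gives $-g'(-\tau)\ge g(-\tau)/\tau$, so $\mathcal B(h,-\tau h)\ge2Kg(-\tau)$. Since $g'(1)\le(1+K)g(1)$, we also have

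$$\mathcal B(-\tau h,h)\le g(-\tau)+2(1+K)g(1).$$

By (S), $g(-\tau)\le2(1+K)g(1)$. Now (5.1) yields $\mathcal E(-h)\le K_1\mathcal E(h)$, with $K_1=2(1+K)\tau^{-1-K}$.

It follows that $-S_a\subset K_1S_a$ for $a\le a_0$. Moreover, for $h,h'\in S_a$,

$$\mathcal E(h\pm h')\le2^{1+K}\mathcal E\big(\tfrac{h\pm h'}2\big)\le K_2a,\qquad K_2=2^{1+K}K_1.\tag{5.3}$$

(a)⇒(b). Let $\mathcal E(u)=a\in(0,a_0]$. By convexity, $\langle\mathcal E'(u),u\rangle\ge a$. So there is $z\in\mathcal D$, with $z$ or $-z$ in $S_a$, such that $\langle\mathcal E'(u),z\rangle\le-a/(2N)$. By (5.3),

$$\mathcal B(u+z,u)\le\mathcal B(u+z,u)+\mathcal B(u-z,u)\le2K_2a.$$

Then (5.1) gives

$$\mathcal E(u+tz)\le a\Big(1-\frac t{2N}+2K_2t^{1+1/K}\Big)\qquad(0\le t\le1).$$

A small fixed $t$ proves (b).

(b)⇒(c). Greedy sequences exist, by reflexivity, coercivity and weak lower semicontinuity.

(c)⇒(a). Let $h\in S_a$, and take the sequence from (c) with $u_0=h$. Put $\varepsilon_m=\min\{1,A\rho^m\}^{1/(1+K)}$. By (5.2), $u_m\in\varepsilon_mS_a$. Hence $z_m\in(1+K_1)\varepsilon_m(\mathcal D\cap S_a)$. Since $h=-\sum_mz_m$, condition (a) holds with $N=(1+K_1)\sum_m\varepsilon_m$. ∎

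**Remark 5.2.** In the critical case of [1], $\mathcal B(v,u)$ is comparable to $\|v-u\|^2$ on bounded sets. Then (S) holds, $S_a$ is comparable to a ball of radius $\sqrt a$, and (a) reduces to the norming condition.

## 6. Examples: functionals

### 6.1 Energies with power growth

Let $\mathcal E(u)=\frac1r\|u-f\|_r^r$ on $L^r$, with $1<r<2$. By Lemma 2.1(c), assumption (B) cannot hold with $s=r$, although this is asserted for $f=0$ in [1, Section 4.1]. However, $\|\mathcal E'(u)\|_*=(r\lambda(u))^{1-1/r}$, so (B−) holds with $s=q=r$. Theorem 3.3(ii) thus recovers the exponential convergence known for this example from [3].

For $r>2$, the energy $\frac1r\int_\Omega|\nabla u|^r-\langle f,u\rangle$ on $W_0^{1,r}(\Omega)$, with $\Omega$ bounded, satisfies (A) and (B) with $p=1$ and $s=r$. Theorem 3.3 gives the order $(d^2C^2/m)^{r/(r-2)}$, compared with $m^{-1/(r-2)}$ in [1].

For every $1<r<\infty$, the Bregman distance of $|\xi|^r/r$ between $\xi$ and $\zeta$ is comparable to

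$$(|\xi|+|\zeta|)^{r-2}|\xi-\zeta|^2;\tag{6.1}$$

see the proof of [12, Lemma 3.3]. This expression is symmetric, so these energies also satisfy (S).

### 6.2 Nonlinear least squares

Let $F$ be a differentiable bijection of a Hilbert space. Suppose that $F'$ is Lipschitz on bounded sets and that $\|F'(u)^{-1}\|\le k$ for all $u$. The energy $\|F(u)-f\|^2$ need not be convex. It satisfies (A) with $p=1$, and (B−) with $s=2$ and $\mu=1/k$. Every greedy sequence over a norming dictionary therefore converges exponentially.

## 7. Examples of Dictionaries

### 7.1 Unions of orthogonal subspaces

Suppose that a Hilbert space is the orthogonal sum of $n$ nonzero closed subspaces, and let $\mathcal D$ be their union. Then $C^2=n$. By Theorem 4.3(c), the exact worst-case one-step factor of block descent with maximal improvement is

$$\frac{(n-1)L}{\alpha+(n-1)L}.$$

### 7.2 The coordinate-dominance cone

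For $0<c<1$, consider the dictionary $\mathcal D=\{z\in\ell^r:|z_1|\ge c\|z\|_r\}$ of [1, Section 5.3].

For $r=2$ we have $d=c$ and $C^2=1/(1-c^2)$. The factor in (1.2) is then $Lc^2/(\alpha+(L-\alpha)c^2)$, which tends to zero with $c$. For $r\ne2$, Theorem 5.1 gives a complete answer for a natural energy.

**Proposition 7.1.** Let $1<r<\infty$, $r\ne2$, and $\mathcal E(u)=\frac1r\|u\|_r^r-\langle f,u\rangle$ with $0\ne f\in(\ell^r)^*$. The conditions of Theorem 5.1 hold for this cone if and only if either $r>2$ and $f_1=0$, or $r<2$ and $f_1\ne0$.

*Proof.* We have $u_i^*=0$ exactly when $f_i=0$. By (6.1), assumption (S) holds and

$$\lambda(u^*+h)\asymp\sum_i(|u_i^*|+|h_i|)^{r-2}h_i^2.\tag{7.1}$$

Put $w_a=\sup_{h\in S_a}\|h\|_r$ and $t_a=\max\{t:\pm te_1\in S_a\}$. We claim that condition (a) of Theorem 5.1 is equivalent to $w_a=O(t_a)$ for $0<a\le a_0$.

By (7.1), each $z\in\mathcal D\cap S_a$ satisfies $c\|z\|_r\le|z_1|=O(t_a)$. This proves necessity. Conversely, each $h\in S_a$ is the average of the two vectors $h\pm\frac{1+c}{1-c}\|h\|_re_1$. Both belong to $\mathcal D$, and both lie in a fixed multiple of $S_a$ if $w_a=O(t_a)$. This proves the claim.

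By (7.1), $t_a\asymp a^{1/r}$ if $f_1=0$, and $t_a\asymp a^{1/2}$ otherwise.

For $r>2$ we have $w_a\asymp a^{1/r}$, because the sum in (7.1) dominates $\|h\|_r^r$ and $u_i^*\to0$. For $r<2$ we have $w_a\asymp a^{1/2}$. Here Hölder's inequality gives the upper bound, and any coordinate with $u_i^*\ne0$ gives the lower bound. Comparing $w_a$ with $t_a$ completes the proof. ∎
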